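\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimal vanishing viscosity rates]{Beyond stability: optimal rates for vanishing viscosity approximations to mean field games via backward characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean field games in $\R^d$ with noise intensity $\beta$ and a nonlocal, possibly non-separable Hamiltonian, without any monotonicity. Yu, Du and Tang obtained the vanishing viscosity rate $\mathcal O(\beta)$ under a stability assumption. Assuming stability only for the first-order game, we prove the optimal rate $\mathcal O(\beta\omega(\beta))$ for the value function and its gradient, where $\omega$ is a modulus of continuity of the second derivatives of the data. For smooth data the rate is $\mathcal O(\beta^2)$. If the initial law has finite Fisher information, Lipschitz dependence on the measure suffices, and the distribution of players converges at the same rate in $W_2$. These results follow from an estimate that needs neither stability nor uniqueness: in the absence of shocks, the noise acts like a displacement of the initial positions by $\mathcal O(\beta\omega(\beta))$. For analytic data this gives an algebraic rate even at degenerate equilibria.
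\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe equilibria among a continuum of players who interact through their distribution. An equilibrium consists of a value function $u^\beta$ and a curve of probability measures $\rho^\beta$ which solve, on $[0,T]\times\R^d$,
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu^\beta+H(x,-\nabla u^\beta,\rho^\beta_t)=\frac{\beta^2}2\Delta u^\beta,\\
\partial_t\rho^\beta_t+\operatorname{div}\{\rho^\beta_t\nabla_pH(x,-\nabla u^\beta,\rho_t^\beta)\}=\frac{\beta^2}2\Delta\rho^\beta_t,\\
u^\beta(T,x)=g(x,\rho^\beta_T),\qquad\rho^\beta_0=m_0.
\end{cases}
\end{equation}
Here $\beta\in[0,1]$ is the intensity of the noise. The first-order game, $\beta=0$, is often approximated by taking $\beta$ small, and one would like to know the size of the resulting error. Write $(u,\rho)$ for a first-order solution. For non-separable $H$, the best estimate we know of is due to Yu, Du and Tang \cite[Theorem 4.4]{YDT}:
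\[
\|u^\beta-u\|_{L^\infty([0,T]\times\mathcal K)}\le C_{\mathcal K}\,\beta\qquad\text{for compact }\mathcal K\subset\R^d.
\]
They assume that the data have bounded second derivatives and that equilibria are Lipschitz functions of the initial positions, uniformly in $\beta$. They also use a bound on $\nabla^2u^\beta$ that is uniform in $\beta$.

The aim of this paper is to find the true rate, and to see what remains of it when stability fails. Let $\omega$ be a modulus of continuity of the second derivatives of the data. Assuming stability only at $\beta=0$, and no uniform Hessian bound, we prove (Theorem \ref{main})
\[
|u^\beta-u|(t,x)\le C(1+|x|)\,\beta\omega(\beta),\qquad|\nabla u^\beta-\nabla u|(t,x)\le C\beta\omega(\beta)
\]
on all of $[0,T]\times\R^d$. The error is thus $o(\beta)$ for uniformly continuous second derivatives, $\mathcal O(\beta^{1+\alpha})$ for $\alpha$-H\"older ones, and $\mathcal O(\beta^2)$ for Lipschitz ones. The rate is attained for every $\omega$. If $m_0$ has finite Fisher information, no differentiability in the measure is needed, and also $W_2(\rho^\beta_t,\rho_t)\le C\beta\omega(\beta)$.

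Behind these bounds is a backward error estimate (Theorem \ref{backward}), which uses no stability or uniqueness. If characteristics do not cross, each solution of \eqref{mfg} is within $C\beta\omega(\beta)$ of an \emph{exact} first-order equilibrium in which every player starts within $C\beta\omega(\beta)$ of the original position. Any modulus of stability of the first-order game therefore becomes a rate of convergence. For analytic data we obtain an algebraic rate for every compactly supported $m_0$, however degenerate the equilibria are (Theorem \ref{unstable}). This is false for $C^\infty$ data.

The argument has three steps.
\begin{enumerate}
\item We solve the first-order Hamiltonian system backward from the terminal positions of the noisy players. The errors in position and in momentum then propagate in the same direction of time, and Gr\"onwall's inequality closes on any horizon. This gives the rate $\mathcal O(\beta)$.
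\item We average each trajectory over the noise. The fluctuations of order $\beta$ are centered, so the averages solve the first-order system up to $\mathcal O(\beta\omega(\beta))$.
\item We solve backward once more. This moves the residual into the initial condition, where stability can be applied.
\end{enumerate}

\medskip\noindent
{\bf Organization of the paper}: Section \ref{lit} discusses earlier work, and Section \ref{s2} gives the setting. Section \ref{s3} studies first-order characteristics. Section \ref{s4} proves the backward error estimate, and Section \ref{s5} the main theorem. Section \ref{s6} treats games without stability. Section \ref{s7} shows that the rates are optimal, and Section \ref{s8} concludes.

\subsection{Literature review}\label{lit}
For a single Hamilton--Jacobi equation, the error is of order $\beta^2$ where the limit is smooth; see Fleming \cite{Fl} and Fleming and Souganidis \cite{FS}. With shocks and a uniformly convex Hamiltonian, the optimal order is $\beta^2|\log\beta|$ \cite{ChD,CirG}. Some condition excluding shocks is therefore necessary for our rates.

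Rates for MFGs were first proved by Tang and Zhang \cite{TZ}. For separable Hamiltonians on the torus, with a regularizing coupling that is monotone in a quantitative sense, they obtained $\mathcal O(\beta^{1/2})$ for the value function. Ciampa and Goffi \cite{CiaG} improved this to $\mathcal O(\beta)$. Under a uniform Hessian bound, they also proved the rate $\mathcal O(\beta^{1/4})$ in $W_2$. The value function estimates of these two papers allow shocks, and are not contained in ours. For the well-posedness of non-separable games under displacement monotonicity, see \cite{GMMZ,MM}.

Several of our tools are classical. Reading an error as a perturbation of the data is the backward error analysis of numerical analysts, and the gain from averaging is the familiar gap between weak and strong errors for SDEs. Characteristics are commonly labelled by their terminal points; see \cite{BN} for MFGs. The last step of Proposition \ref{nocross} follows Fathi's proof of Mather's graph theorem \cite{Fa}. Section \ref{s6} uses a finite-dimensional reduction to \L ojasiewicz's inequality, as in Simon \cite{Si}.

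\medskip\noindent
{\bf Comparison to previous work}: The closest work is \cite{YDT}, from which we take the setting, the stability assumption and the use of the forward--backward system. For smooth data we double their exponent. We also weaken their structural hypotheses (Remark \ref{compare}), and replace quadratic growth of the constant in $x$ by linear growth. Our proofs do not use their estimates. Indeed, Section \ref{exdeg} shows that the gradient bound in \cite[Theorem 3.3]{YDT}, which is stated without the stability assumption, can fail in its absence.

\section{Notations, Assumptions and Problem Formulation}\label{s2}

\subsection{Notations}
Let $\mathcal P_2$ be the set of probability measures on $\R^d$ with finite second moment, with the Wasserstein distance $W_2$, and put $M_2(m)=W_2(m,\delta_0)$. The Fisher information is $I(m)=\int|\nabla m|^2/m$ if $m\in W^{1,1}$, and $+\infty$ otherwise. A \emph{flow} is a continuous curve $\mu:[0,T]\to\mathcal P_2$, and $D(\mu,\mu')=\sup_tW_2(\mu_t,\mu'_t)$.

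Fix $m_0\in\mathcal P_2$ and a standard atomless probability space carrying a Brownian motion $B$ and an independent variable $\xi$ with law $m_0$. The $L^2$ norm on this space is $\|\cdot\|$. The \emph{lift} of a function $U$ on $\mathcal P_2$ is the function $X\mapsto U(\Law X)$ on $L^2$. If the lift is $C^1$, its gradient at $X$ is a Borel function of $X$ \cite[Proposition 5.25]{CD}.

Throughout, $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$. A map $f$ \emph{has modulus} $C\omega$ if $|f(a)-f(b)|\le C\omega(|a-b|)$. By concavity,
\begin{equation}\label{omega}
\omega(r)\le(1+r/s)\,\omega(s),\qquad\beta^2\le\eps:=\beta\omega(\beta)\le\beta.
\end{equation}
Errors are measured by
\[
\cE(u,u')=\sup_{t,x}\Big\{\frac{|u-u'|}{1+|x|}+|\nabla u-\nabla u'|\Big\},\qquad
d_\omega(\mu,\mu')=\sup_{t,\varphi}\int\varphi\,d(\mu_t-\mu'_t),
\]
where $|\nabla\varphi|\le1$ and $\nabla\varphi$ has modulus $\omega$. Note that $d_\omega\le D$. By \eqref{omega}, the gradient of $X\mapsto\E\varphi(X)$ has modulus $2\omega$ on $L^2$.

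Constants $C$ may depend on the data, on $m_0$, and on the number $k$ appearing in a statement. They never depend on $\beta$ or on the choice of a solution.

\subsection{Assumptions}
Write $z=(x,p)$ and
\[
F(z,m)=(\nabla_pH,-\nabla_xH)(z,m),\quad G(x,m)=-\nabla_xg(x,m),\quad h(m)=(H(0,0,m),g(0,m)).
\]
The first assumption is always in force.

\begin{assumption}[Lipschitz data]\label{A1}
$H(\cdot,m)$ and $g(\cdot,m)$ are $C^1$. The maps $F$ and $G$ are $\Lambda$-Lipschitz in each argument, and $h$ is Lipschitz on bounded subsets of $\mathcal P_2$. For some $c_0>0$, $H-c_0|p|^2/2$ is convex in $p$.
\end{assumption}

\begin{assumption}[Regularity]\label{A2}
One of the following holds.
\begin{enumerate}
\item[(R1)] The lifts of $F,G,h$ are Fr\'echet differentiable, jointly in their arguments, and the derivatives have modulus $\Lambda\omega$. For $h$ this is required only on bounded sets, with a constant depending on the set.
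\item[(R2)] For every $m$, the derivatives $\nabla_zF(\cdot,m)$ and $\nabla_xG(\cdot,m)$ exist and have modulus $\Lambda\omega$. Moreover $I(m_0)<\infty$.
\end{enumerate}
\end{assumption}

Condition (R1) implies the first half of (R2). It holds, for example, if $H=\mathbf H(z,\int\varphi\,dm)$ and $g=\mathbf g(x,\int\varphi\,dm)$, where $\nabla^2\mathbf H$, $\nabla^2\mathbf g$ and $\nabla\varphi$ are bounded and have modulus $C\omega$.

\begin{assumption}[First-order stability]\label{A3}
System \eqref{mfg} has a solution for $\beta=0$. There is $S<\infty$ such that any two solutions of the Hamiltonian system \eqref{mkv} below satisfy $\|X_T-X_T'\|\le S\|X_0-X'_0\|$.
\end{assumption}

\begin{remark}[Comparison with \cite{YDT}]\label{compare}
Assumption \ref{A3} follows from the case $\beta=0$ of Assumptions 2.5 and 2.6 in \cite{YDT}, where the forward--backward system is taken to be uniquely solvable. We assume no stability, uniqueness or uniform Hessian bound for $\beta>0$, and we use $W_2$ in place of $W_1$. Where \cite{YDT} asks that $H$ and $g$ be differentiable in the measure, Assumption \ref{A1} asks that $h$ be Lipschitz on bounded sets. Assumption \ref{A2} is additional. It is used only for the refinements of the rate $\beta$, which fail without it (Section \ref{exstab}).
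\end{remark}

\subsection{Problem Formulation}
Given a flow $\mu$ and $\nu\in[0,1]$, we say that $u$ \emph{solves} $\mathrm{HJ}(\nu,\mu)$ if $u$ is locally Lipschitz, $w=-\nabla u$ is continuous and Lipschitz in $x$ uniformly in $t$, and
\[
\partial_tu+\tfrac{\nu^2}2\Delta u=H(x,w,\mu_t)\quad\text{a.e.},\qquad u(T,\cdot)=g(\cdot,\mu_T).
\]
The associated drift is $b(t,x)=\nabla_pH(x,w(t,x),\mu_t)$.

\begin{definition}
A pair $(u^\beta,\rho^\beta)$ is a solution of \eqref{mfg} if $u^\beta$ solves $\mathrm{HJ}(\beta,\rho^\beta)$, with $w^\beta=-\nabla u^\beta$ and drift $b^\beta$, and $\rho^\beta_t=\Law X^\beta_t$, where
\begin{equation}\label{sde}
dX^\beta_t=b^\beta(t,X^\beta_t)\,dt+\beta\,dB_t,\qquad X^\beta_0=\xi.
\end{equation}
\end{definition}

This is the notion used in \cite{MM,YDT}, in probabilistic form. The Lipschitz constant of $w^\beta$ may depend on $\beta$ in any way. Our estimates apply to every solution; as in \cite{YDT}, existence for $\beta>0$ is not addressed.

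The \emph{characteristics} $z^\mu_t(y)=(x^\mu_t(y),p^\mu_t(y))$ of a flow $\mu$ are defined by
\[
\dot z_t=F(z_t,\mu_t),\qquad z_T=(y,G(y,\mu_T)).
\]
Let $\kappa(\mu)\in[1,\infty]$ be the least $k$ such that $|y-y'|\le k|x^\mu_t(y)-x^\mu_t(y')|$ for all $t,y,y'$. Finiteness of $\kappa$ expresses the absence of shocks. Set
\[
\cN_k=\{\mu:\ \kappa(\mu)\le k,\ \sup\nolimits_tM_2(\mu_t)\le k\}.
\]
The effect of a change of flow on the coefficients is measured by
\[
\Gamma(\mu,\mu')=\sup_{t,z}|F(z,\mu_t)-F(z,\mu'_t)|+\sup_x|G(x,\mu_T)-G(x,\mu'_T)|+\sup_t|h(\mu_t)-h(\mu'_t)|.
\]
For flows with bounded second moments, $\Gamma\le CD$.

The Hamiltonian system of the first-order game is the equation for $Z=(X,Y)$ in $L^2$
\begin{equation}\label{mkv}
\dot Z_t=F(Z_t,\Law X_t),\qquad Y_T=G(X_T,\Law X_T).
\end{equation}
Its vector field is Lipschitz, so each $\eta\in L^2$ determines exactly one solution with $X_T=\eta$. Put
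\[
\rho[\eta]_t=\Law X_t,\qquad\Phi(\eta)=X_0.
\]
By uniqueness, $Z_t=z_t^{\rho[\eta]}(\eta)$, and $\rho[\eta]$ depends only on the law of $\eta$. The inequality in Assumption \ref{A3} reads $\|\eta-\eta'\|\le S\|\Phi(\eta)-\Phi(\eta')\|$.

\section{Characteristics of the first-order game}\label{s3}

We begin with consequences of Gr\"onwall's inequality.

\begin{lemma}\label{gron}
The following hold for all flows, with $C=C(T,\Lambda)$.
\begin{enumerate}
\item The map $z^\mu_t$ is $C$-Lipschitz. If $z=(x,p)$ is absolutely continuous on $[s,T]$, with $|\dot z_t-F(z_t,\mu_t)|\le\delta$ and $|p_T-G(x_T,\mu_T)|\le\delta$, then $|z_t-z^\mu_t(x_T)|\le C\delta$. In particular,
$|z_t^\mu-z_t^{\mu'}|\le C\min\{\Gamma(\mu,\mu'),D(\mu,\mu')\}$.
\item $D(\rho[\eta],\rho[\eta'])+\|\Phi(\eta)-\Phi(\eta')\|\le C\|\eta-\eta'\|$. If $\lambda_t=\Law x^\mu_t(\eta)$, then $D(\lambda,\rho[\eta])\le C\Gamma(\mu,\lambda)$.
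\item Under Assumption \ref{A2}, $\nabla z^\mu_t$ exists and has modulus $C\omega$.
\item Under Assumption \ref{A2}, for each $k$ there is $r>0$ such that $\kappa(\mu)\le2k$ whenever
\[
|y-y'|\le k|x^\mu_t(y)-x^\mu_t(y')|+r\qquad\text{for all }t,y,y'.
\]
In particular, $\kappa(\mu)\le2k$ if $\kappa(\mu')\le k$ and $D(\mu,\mu')$ is small in terms of $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (2) are Gr\"onwall's inequality, backward from $T$, in $\R^{2d}$ and in $L^2$. For the last claim in (2), note that $z^\mu_t(\eta)$ solves \eqref{mkv} with residuals at most $\Gamma(\mu,\lambda)$. Part (3) follows in the same way from the variational equation, whose coefficients and terminal value are bounded and have modulus $C\omega$ in $y$.

For (4), take $r\le1/4$ and write $y'=y+se$ with $|e|=1$ and $s>0$. Let $q(s)=s^{-1}(x^\mu_t(y+se)-x^\mu_t(y))$. For $s\ge\sqrt r$, the hypothesis gives $|q(s)|\ge(1-\sqrt r)/k$. For $s<\sqrt r$, part (3) gives $|q(s)-q(\sqrt r)|\le C\omega(\sqrt r)$. Hence $|q|\ge1/(2k)$ if $r$ is small. The final claim follows from (1).
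\end{proof}

Fix a smooth even mollifier $\chi$ supported in the unit ball, and let $\chi_r=r^{-d}\chi(\cdot/r)$.

\begin{lemma}\label{moll}
Let $u$ solve $\mathrm{HJ}(\nu,\mu)$, with $w$ being $K$-Lipschitz in $x$. Then $w_r=w*\chi_r$ satisfies $|w_r-w|\le Kr$, $|\nabla w_r|\le K$, $|\Delta w_r|\le CK/r$ and
\begin{equation}\label{comm}
\big|\partial_tw_r+(\nabla w_r)b+\tfrac{\nu^2}2\Delta w_r+\nabla_xH(x,w,\mu_t)\big|\le C(1+K)^2r,
\end{equation}
with $C=C(d,\Lambda)$. If $dX_t=b(t,X_t)dt+\nu\,dB_t$, $X_s=x$ and $Y_t=w(t,X_t)$, then $Y_t+\int_s^t\nabla_xH(X_\tau,Y_\tau,\mu_\tau)d\tau$ is a martingale.
\end{lemma}

\begin{proof}
The first three bounds are standard. Mollify the equation and differentiate it. Since $\nabla w$ is symmetric,
\[
\partial_tw_r+\tfrac{\nu^2}2\Delta w_r=-\chi_r*\big(\nabla_xH(\cdot,w,\mu_t)+(\nabla w)b\big).
\]
Both $\nabla_xH(\cdot,w,\mu_t)$ and $b$ are $\Lambda(1+K)$-Lipschitz, which gives \eqref{comm}. For the last claim, apply It\^o's formula to $w_r(t,X_t)$ and let $r\to0$.
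\end{proof}

Let $L(x,q,m)=\sup_p\{p\cdot q-H(x,p,m)\}$. By uniform convexity, the maximizer $P$ is Lipschitz in $(x,q)$. Hence so are $\nabla_qL=P$ and $\nabla_xL=-\nabla_xH(x,P,m)$, uniformly in $m$. Along a characteristic $(x,p)$ of $\mu$, we have $\nabla_qL=p$ and $\nabla_xL=\dot p$. Therefore, for every $H^1$ curve $a$,
\begin{equation}\label{action}
\begin{aligned}
\int_s^t\big[L(x+a,\dot x+\dot a,\mu_\tau)-L(x,\dot x,\mu_\tau)\big]d\tau&=p_t\cdot a_t-p_s\cdot a_s+\mathcal O(\|a\|_{H^1(s,t)}^2),\\
g(x_T+a_T,\mu_T)-g(x_T,\mu_T)&=-p_T\cdot a_T+\mathcal O(|a_T|^2),
\end{aligned}
\end{equation}
with constants depending only on $\Lambda$ and $c_0$. Write $J_t(\gamma)=\int_t^TL(\gamma,\dot\gamma,\mu_\tau)d\tau+g(\gamma_T,\mu_T)$.

\begin{lemma}\label{char}
The problem $\mathrm{HJ}(0,\mu)$ has a solution if and only if $\kappa(\mu)<\infty$. In that case each $x^\mu_t$ is a bijection, the solution $v^\mu$ is unique and $C^1$, and
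\[
w^\mu(t,\cdot):=-\nabla v^\mu(t,\cdot)=p^\mu_t\circ(x^\mu_t)^{-1}
\]
is $C\kappa(\mu)$-Lipschitz. The first-order solutions with initial law $m_0$ are exactly the pairs $(v^{\rho[\eta]},\rho[\eta])$ with $\Phi(\eta)=\xi$ and $\kappa(\rho[\eta])<\infty$.
\end{lemma}

\begin{proof}
Suppose $\kappa(\mu)<\infty$. Then $x_t=x^\mu_t$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so $x_t$ is onto. The field $w^\mu$ is thus well defined, continuous and $C\kappa(\mu)$-Lipschitz in $x$. Define $v^\mu(t,x_t(y))=J_t(x(y))$. For $a=x(y')-x(y)$ we have $|a|+|\dot a|\le C\kappa(\mu)|a_t|$ on $[0,T]$, so \eqref{action} gives
\[
v^\mu(t,x_t(y)+a_t)=v^\mu(t,x_t(y))-p_t(y)\cdot a_t+\mathcal O(|a_t|^2).
\]
Hence $\nabla v^\mu=-w^\mu$. Differentiating along a characteristic gives $\partial_tv^\mu=p\cdot\dot x-L=H$.

Conversely, let $u$ solve $\mathrm{HJ}(0,\mu)$. By Lemma \ref{moll}, $(\gamma_t,w(t,\gamma_t))$ is a characteristic for each integral curve $\gamma$ of $b$. So $x^\mu_t$ is the backward flow of a Lipschitz field, $\kappa(\mu)<\infty$, and $w=w^\mu$. The equation then gives $u=v^\mu$.

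Consequently, $(u,\rho)$ is a first-order solution exactly when $\kappa(\rho)<\infty$, $u=v^\rho$, and $\rho_t=\Law x^\rho_t(\eta)$ for $\eta=(x_0^\rho)^{-1}(\xi)$. The last condition says that $\rho=\rho[\eta]$ and $\Phi(\eta)=\xi$.
\end{proof}

We write $b^\mu$ for the drift of $v^\mu$.

\begin{lemma}\label{pert}
Let $\mu\in\cN_k$ and $\Gamma(\mu,\mu')\le\delta$.
\begin{enumerate}
\item If $\kappa(\mu')<\infty$, then $|w^{\mu'}-w^\mu|\le C\delta$.
\item If $u$ solves $\mathrm{HJ}(\nu,\mu')$ and $|w-w^\mu|+\nu^2\le\delta$, then $|u-v^\mu|\le C\delta(1+\delta+|x|)$.
\end{enumerate}
In particular, if $\rho[\eta],\rho[\eta']\in\cN_k$, then
\begin{equation}\label{lipeta}
\cE(v^{\rho[\eta]},v^{\rho[\eta']})+D(\rho[\eta],\rho[\eta'])\le C\|\eta-\eta'\|.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{gron}(1), each point of the graph of $w^{\mu'}(t,\cdot)$ is within $C\delta$ of the Lipschitz graph of $w^\mu(t,\cdot)$. This proves (1).

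For (2), note that $|w^\mu|\le C(1+|x|)$ and $|H(z,\mu_t')-H(z,\mu_t)|\le\delta(1+|z|)$, and likewise for $g$. The function $e=u-v^\mu$ satisfies, almost everywhere,
\[
\partial_te+\tfrac{\nu^2}2\Delta e=H(x,w,\mu'_t)-H(x,w^\mu,\mu_t)-\tfrac{\nu^2}2\Delta v^\mu.
\]
The right side and $e(T,\cdot)$ are bounded by $C\delta(1+\delta+|x|)$. Mollify in $x$ and apply Duhamel's formula for the heat equation. Finally, \eqref{lipeta} follows from (1), (2) and Lemma \ref{gron}(2).
\end{proof}

The next result shows that stability at the initial time already excludes shocks at all times.

\begin{proposition}\label{nocross}
Under Assumption \ref{A3}, $\kappa(\rho[\eta])\le C(T,\Lambda,c_0,S)$ for every $\eta\in L^2$.
\end{proposition}

\begin{proof}
Let $\mu=\rho[\eta]$, and drop it from the notation for characteristics.

\emph{Step 1: time zero.} Fix $y,y'$ and two disjoint events of probability $1/n$. Let $\eta_n$ equal $y$ on the first, $y'$ on the second, and $\eta$ elsewhere. Define $\eta_n'$ by exchanging $y$ and $y'$. These variables have the same law, so they generate the same flow $\mu^n$. Assumption \ref{A3} then gives $|y-y'|\le S|x_0^{\mu^n}(y)-x_0^{\mu^n}(y')|$. Since $\eta_n\to\eta$ in $L^2$, Lemma \ref{gron} yields
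\begin{equation}\label{zero}
|y-y'|\le S|x_0(y)-x_0(y')|.
\end{equation}

\emph{Step 2: characteristics are minimizers.} Let $(u,\rho)$ be a first-order solution, with $w=-\nabla u$ and drift $b$. Take $p=w+(q-b)/\Lambda$ in the definition of $L$. As $\Gamma(\mu,\rho)<\infty$, we get
\[
L(x,q,\mu_t)\ge w\cdot q-H(x,w,\rho_t)+\frac{|q-b|^2}{2\Lambda}-C_\mu(1+|x|+|q|).
\]
Along a curve $\gamma$, the first two terms add up to $-\frac d{dt}u(t,\gamma_t)$. Hence
\[
J_0(\gamma)\ge u(0,\gamma_0)+\frac1{2\Lambda}\int_0^T|\dot\gamma-b(t,\gamma)|^2dt-C_\mu(1+\|\gamma\|_{H^1}).
\]
By Gr\"onwall's inequality, $\|\gamma\|_{H^1}\le C(1+|\gamma_0|+\|\dot\gamma-b(\cdot,\gamma)\|_{L^2(0,T)})$. So $J_0$ is coercive for fixed $\gamma_0$. It is weakly lower semicontinuous because $L$ is convex in $q$. A minimizer therefore exists from every initial point, and by the Euler--Lagrange equation it is a characteristic. By \eqref{zero}, only one characteristic starts at each point. Thus $x_0$ is a bijection, and every characteristic minimizes $J_0$, hence also $J_t$, among curves with the same starting point.

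\emph{Step 3: later times.} Let $V(t,x)=\inf\{J_t(\gamma):\gamma_t=x\}$. For a characteristic $(x,p)$ and a constant vector $a$, \eqref{action} gives
\begin{equation}\label{upper}
V(t,x_t+a)\le V(t,x_t)-p_t\cdot a+C|a|^2.
\end{equation}
Apply this at $t=0$ to the characteristic starting at $x_0+a$, with increment $-a$. Since $p_0\circ x_0^{-1}$ is $CS$-Lipschitz, we obtain $V(0,x_0+a)\ge V(0,x_0)-p_0\cdot a-C|a|^2$. Dynamic programming and \eqref{action} now give
\[
V(t,x_t+a)\ge V(0,x_0+a)-\int_0^tL(x+a,\dot x,\mu_\tau)\,d\tau\ge V(t,x_t)-p_t\cdot a-C|a|^2.
\]
With \eqref{upper}, this is a two-sided expansion whose constant does not involve $C_\mu$. Let $(x',p')$ be another characteristic and $e=x_t'-x_t$. Use the expansion at $x_t$ with increments $e+a$ and $e$, and at $x_t'$ with increment $a$. It follows that $|(p_t-p'_t)\cdot a|\le C(|a|^2+|e|^2)$ for all $a$, so $|p_t-p_t'|\le C|e|$. Gr\"onwall's inequality on $[t,T]$ gives $|x_T-x_T'|\le C|x_t-x'_t|$.
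\end{proof}

\section{Comparison of $\rho^\beta$ and $\nabla u^\beta$ with a first-order game}\label{s4}

In this section $(u^\beta,\rho^\beta)$ is any solution with $0<\beta\le1$, and stability is not assumed. Let $X^{s,x}$ solve the SDE in \eqref{sde} with $X_s^{s,x}=x$. The first estimate involves only the future of the flows.

\begin{lemma}\label{crude}
Let $\mu$ be a flow with $\mu_T=\rho^\beta_T$ and $\kappa(\mu)\le k$. Then, with $C=C(d,T,\Lambda,k)$,
\[
\sup_x|w^\beta(s,x)-w^\mu(s,x)|\le C\Big(\beta+\int_s^TW_2(\rho^\beta_t,\mu_t)\,dt\Big).
\]
\end{lemma}

\begin{proof}
Let $\tilde w=w^\mu*\chi_\beta$, $X=X^{s,x}$ and $R_t=(w^\beta-\tilde w)(t,X_t)$. Use the martingale property in Lemma \ref{moll} for $u^\beta$, and \eqref{comm} for $v^\mu$. By It\^o's formula, $R_t-\int_s^tf_\tau d\tau$ is a martingale, where
\[
f_t=\nabla_xH(X_t,w^\mu,\mu_t)-\nabla_xH(X_t,w^\beta,\rho^\beta_t)-(\nabla\tilde w)(b^\beta-b^\mu)-\tfrac{\beta^2}2\Delta\tilde w+\mathcal O(\beta),
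\]
and all fields are evaluated at $(t,X_t)$. Since $|\Delta\tilde w|\le C/\beta$,
\[
|f_t|\le C\big(|R_t|+\beta+W_2(\rho^\beta_t,\mu_t)\big).
\]
Also $|R_T|\le C\beta$, because $w^\beta(T,\cdot)=w^\mu(T,\cdot)$. Apply Gr\"onwall's inequality to $\E|R_t|\le\E|R_T|+\int_t^T\E|f_\tau|d\tau$, and take $t=s$.
\end{proof}

The following lemma replaces differentiability in the measure under (R2).

\begin{lemma}\label{fisher}
Let $I(m_0)<\infty$. Let $b,b'$ be continuous drifts, Lipschitz in $x$, such that $|\nabla b|\le k$, $\nabla b$ has modulus $k\omega$ in $x$, and $|b'-b|\le k\eps$. If $dX_t=b'(t,X_t)dt+\beta dB_t$, $\dot V_t=b(t,V_t)$ and $X_0=V_0=\xi$, then $W_2(\Law X_t,\Law V_t)\le C\eps$.
\end{lemma}

\begin{proof}
Let $\tilde b=b*\chi_\beta$. As $\chi$ is even, $|\tilde b-b|\le k\eps$. Moreover $|\nabla^2\tilde b|\le CA$, where $A=\omega(\beta)/\beta$. Replacing both drifts by $\tilde b$ moves $X$ and $V$ by at most $C\eps$, so we may assume that both equal $\tilde b$.

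For a fixed Brownian path, the solution map $\Theta:X_0\mapsto X_t$ is a smooth diffeomorphism with $|\nabla\Theta|+|(\nabla\Theta)^{-1}|\le C$ and $|\nabla^2\Theta|\le CA$. The density $f$ of $\Theta_\#m_0$ satisfies $f\circ\Theta=m_0/\det\nabla\Theta$. Hence $I(f)\le C(I(m_0)+A^2)$. By convexity of $I$, the same bound holds for $\pi_t=\Law X_t$, which is the average of $f$ over the Brownian path.

The curve $\pi$ solves the continuity equation with velocity $\tilde b-\frac{\beta^2}2\nabla\pi_t/\pi_t$, which belongs to $L^2(\pi_t\,dt)$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a random integral curve $\gamma$ of this field with $\Law\gamma_t=\pi_t$ for all $t$. Compare it with the integral curve of $\tilde b$ starting at $\gamma_0$. Gr\"onwall's inequality gives
\[
W_2(\pi_t,\Law V_t)\le C\beta^2\int_0^tI(\pi_s)^{1/2}ds\le C\beta^2\big(I(m_0)^{1/2}+A\big)\le C\eps.\qedhere
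\]
\end{proof}

\begin{theorem}[Backward error]\label{backward}
Let Assumption \ref{A2} hold, and recall that $\eps=\beta\omega(\beta)$. For each $k$ there are $\beta_0,C>0$ with the following property. Let $(u^\beta,\rho^\beta)$ be a solution with $0<\beta\le\beta_0$ and $\rho^\beta\in\cN_k$. Set
\[
\eta=(x_0^{\rho^\beta})^{-1}(\xi),\qquad\hat\rho=\rho[\eta].
\]
Then $\hat\rho\in\cN_{2k}$, and $(\hat u,\hat\rho)$ with $\hat u=v^{\hat\rho}$ is a first-order solution with initial law $\Law\Phi(\eta)$. Moreover,
\[
|\Phi(\eta)-\xi|\le C\eps\quad\text{a.s.},\qquad\cE(u^\beta,\hat u)+d_\omega(\rho^\beta,\hat\rho)\le C\eps.
\]
Finally, $D(\rho^\beta,\hat\rho)\le C\beta$, and $D(\rho^\beta,\hat\rho)\le C\eps$ if $I(m_0)<\infty$.
\end{theorem}

\begin{proof}
Write $\mu=\rho^\beta$. By Lemma \ref{crude},
\begin{equation}\label{first}
|w^\beta-w^\mu|+|b^\beta-b^\mu|\le C\beta.
\end{equation}

\emph{Step 1: averaging.} Fix $(s,x)$, and let $Z_t=(X^{s,x}_t,w^\beta(t,X^{s,x}_t))$ and $\bar z_t=(\bar x_t,\bar p_t)=\E Z_t$. The fields $w^\mu$ and $b^\mu$ are $C$-Lipschitz. So by \eqref{first}, $Z_t$ is within $C\beta$ in $L^2$ of the characteristic of $\mu$ through $(s,x)$. That characteristic is deterministic, and hence $\zeta_t=Z_t-\bar z_t$ satisfies $\|\zeta_t\|\le C\beta$. Since $\E\zeta_t=0$, Taylor's formula and \eqref{omega} give
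\[
|\E F(Z_t,\mu_t)-F(\bar z_t,\mu_t)|\le\Lambda\,\E\big[|\zeta_t|\,\omega(|\zeta_t|)\big]\le\Lambda\omega(\beta)\,\E\big[|\zeta_t|+|\zeta_t|^2/\beta\big]\le C\eps.
\]
In the same way, $|\bar p_T-G(\bar x_T,\mu_T)|\le C\eps$. By Lemma \ref{moll}, $\frac d{dt}\bar z_t=\E F(Z_t,\mu_t)$. Lemma \ref{gron}(1) therefore gives
\begin{equation}\label{avg}
|\bar z_t-z^\mu_t(\bar x_T)|\le C\eps,\qquad s\le t\le T.
\end{equation}
At $t=s$, this places $(x,w^\beta(s,x))$ within $C\eps$ of the Lipschitz graph of $w^\mu(s,\cdot)$. Thus
\begin{equation}\label{second}
|w^\beta-w^\mu|\le C\eps\qquad\text{on }[0,T]\times\R^d.
\end{equation}
For $s=0$, \eqref{avg} also gives $|\bar x_T-(x^\mu_0)^{-1}(x)|\le C\eps$. Put $V_t=x^\mu_t(\eta)$ and $\bar X_t=\E[X^\beta_t\mid\xi]$. Conditioning on $\xi$, we conclude that
\begin{equation}\label{cond}
|\bar X_t-V_t|\le C\eps\quad\text{a.s.},\qquad\|X^\beta_t-\bar X_t\|\le C\beta.
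\end{equation}

\emph{Step 2: the population.} Let $\lambda_t=\Law V_t$. By \eqref{cond}, $D(\mu,\lambda)\le C\beta$. We claim that
\begin{equation}\label{weak}
\Gamma(\mu,\lambda)+d_\omega(\mu,\lambda)\le C\eps.
\end{equation}
Suppose (R1) holds. Let $U$ be the lift of a component of $F(z,\cdot)$, $G(x,\cdot)$ or $h$, or let $U(X)=\E\varphi(X)$ with $\varphi$ admissible for $d_\omega$. The gradient of $U$ at $\bar X_t$ is a function of $\xi$, so it is orthogonal to $X^\beta_t-\bar X_t$. Taylor's formula in $L^2$ gives $|U(X^\beta_t)-U(\bar X_t)|\le C\eps$. Also $|U(\bar X_t)-U(V_t)|\le C\eps$ by \eqref{cond}. These bounds are uniform in $z,x,\varphi$, and \eqref{weak} follows.

Suppose instead that $I(m_0)<\infty$. By Lemma \ref{gron}(3) and $|(\nabla x^\mu_t)^{-1}|\le k$, the derivatives $\nabla w^\mu$ and $\nabla b^\mu$ are bounded and have modulus $C\omega$. The curve $V$ is the integral curve of $b^\mu$ starting at $\xi$, and $|b^\beta-b^\mu|\le C\eps$ by \eqref{second}. Lemma \ref{fisher} gives $D(\mu,\lambda)\le C\eps$, which implies \eqref{weak}.

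\emph{Step 3: an exact equilibrium.} By \eqref{weak} and Lemma \ref{gron}(2), $D(\lambda,\hat\rho)\le C\eps$. Together with Step 2, this proves the bounds on $d_\omega(\mu,\hat\rho)$ and $D(\mu,\hat\rho)$, and gives $\Gamma(\mu,\hat\rho)\le C\eps$. By Lemma \ref{gron}(1),
\[
|\Phi(\eta)-\xi|=|x_0^{\hat\rho}(\eta)-x_0^\mu(\eta)|\le C\eps.
\]
For small $\beta_0$, Lemma \ref{gron}(4) shows that $\hat\rho\in\cN_{2k}$. So $(\hat u,\hat\rho)$ is a first-order solution by Lemma \ref{char}. Lemma \ref{pert}(1) and \eqref{second} give $|w^\beta-w^{\hat\rho}|\le C\eps$. Since $\beta^2\le\eps$, Lemma \ref{pert}(2) with base flow $\hat\rho$ gives $\cE(u^\beta,\hat u)\le C\eps$.
\end{proof}

\section{Convergence of $u^\beta$}\label{s5}

We now add stability and prove the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A3} hold. Then the first-order solution $(u,\rho)$ is unique, and there is $C$ such that the following hold for every $\beta\in(0,1]$ and every solution $(u^\beta,\rho^\beta)$ of \eqref{mfg}.
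\begin{enumerate}
\item $\cE(u^\beta,u)+\sup_tW_2(\rho^\beta_t,\rho_t)\le C\beta$.
\item If Assumption \ref{A2} also holds, then
\[
\sup_{t,x}\Big\{\frac{|u^\beta-u|}{1+|x|}+|\nabla u^\beta-\nabla u|\Big\}+d_\omega(\rho^\beta,\rho)\le C\beta\omega(\beta).
\]
If moreover $I(m_0)<\infty$, then $\sup_tW_2(\rho^\beta_t,\rho_t)\le C\beta\omega(\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Phi$ is injective, Lemma \ref{char} gives uniqueness, and $\rho=\rho[\eta_0]$ with $\Phi(\eta_0)=\xi$.

(1) Let $\eta=X^\beta_T$, $\mu=\rho[\eta]$ and $\tilde X_t=x^\mu_t(\eta)$. Then $\mu_T=\rho^\beta_T$, and $\kappa(\mu)\le C$ by Proposition \ref{nocross}. Pathwise,
\[
X^\beta_t-\tilde X_t=-\int_t^T\big[b^\beta(s,X^\beta_s)-b^\mu(s,\tilde X_s)\big]ds-\beta(B_T-B_t).
\]
Put $e(t)=\|X^\beta_t-\tilde X_t\|$, so that $W_2(\rho^\beta_t,\mu_t)\le e(t)$. By Lemma \ref{crude},
\[
\sup_x|b^\beta-b^\mu|(s,x)\le C\Big(\beta+e(s)+\int_s^Te(\tau)\,d\tau\Big).
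\]
As $b^\mu$ is $C$-Lipschitz, $e(t)\le C\beta+C\int_t^Te(s)ds$. None of these constants involves a moment of $\rho^\beta$. Hence $e\le C\beta$, and Lemma \ref{crude} gives $|w^\beta-w^\mu|\le C\beta$.

Now $e(0)=\|\Phi(\eta_0)-\Phi(\eta)\|$. By stability, $\|\eta-\eta_0\|\le C\beta$, and so $D(\mu,\rho)\le C\beta$. It follows that $D(\rho^\beta,\rho)\le C\beta$. Lemma \ref{pert}(1) gives $|w^\beta-w^\rho|\le C\beta$, and Lemma \ref{pert}(2) gives the bound on $u^\beta-u$.

(2) By (1) and Lemma \ref{gron}(4), there is $k$ such that $\rho^\beta\in\cN_k$ for all small $\beta$. Take now $\eta,\hat u,\hat\rho$ from Theorem \ref{backward}. By stability, $\|\eta-\eta_0\|\le S\|\Phi(\eta)-\xi\|\le C\eps$. Then \eqref{lipeta} gives $\cE(\hat u,u)+D(\hat\rho,\rho)\le C\eps$. The triangle inequality proves (2) for small $\beta$. For $\beta$ bounded away from zero, it follows from (1).
\end{proof}

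\section{Application: games without stability}\label{s6}

We now drop Assumption \ref{A3}. The first-order game may then have many equilibria, and they may be degenerate. We first give conditions under which the hypothesis $\rho^\beta\in\cN_k$ of Theorem \ref{backward} holds. Condition (a) is the bound used in \cite{YDT}. Condition (b) does not restrict the dependence on the measure.

\begin{proposition}\label{criteria}
Let Assumption \ref{A2} hold. For a family of solutions, $\kappa(\rho^\beta)$ stays bounded as $\beta\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\nabla^2u^\beta$ is bounded uniformly in $\beta$;
\item[(b)] $H$ is concave in $x$ and $g$ is convex in $x$.
\end{enumerate}
If in addition $F(0,\cdot)$ and $G(0,\cdot)$ are bounded, then $\rho^\beta\in\cN_k$ for some $k$ and all small $\beta$.
\end{proposition}

\begin{proof}
Let $\mu=\rho^\beta$. In case (a), let $\gamma(y)$ be the integral curve of $b^\beta$ ending at $y$. By Lemma \ref{moll} with $r=\beta$, the curve $(\gamma_t,(w^\beta*\chi_\beta)(t,\gamma_t))$ satisfies Lemma \ref{gron}(1) with $\delta=C\beta$. As $b^\beta$ is uniformly Lipschitz,
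\[
|y-y'|\le C|\gamma_t(y)-\gamma_t(y')|\le C|x^\mu_t(y)-x^\mu_t(y')|+C\beta,
\]
and Lemma \ref{gron}(4) applies.

In case (b), let $(a,q)=z^\mu(y)-z^\mu(y')$. Concavity in $x$ and uniform convexity in $p$ give $\frac d{dt}(a\cdot q)\ge c_0|q|^2$. Convexity of $g$ gives $a_T\cdot q_T\le0$. Hence $c_0\int_t^T|q|^2\le|a_t||q_t|\le C|a_t||a_T|$. By Gr\"onwall's inequality,
\[
|a_T|^2\le C|a_t|^2+C\int_t^T|q|^2\le C|a_t|^2+C|a_t||a_T|,
\]
so $|a_T|\le C|a_t|$.

If $F(0,\cdot)$ and $G(0,\cdot)$ are bounded, so is $z^\mu_t(0)$, and thus $|w^\mu|\le C(1+|x|)$. Lemma \ref{crude} gives $|b^\beta|\le C(1+|x|)$, which bounds the second moments.
\end{proof}

Fix $k$. Let $\Sigma=\{\eta:\Phi(\eta)=\xi,\ \rho[\eta]\in\cN_{4k}\}$, and define the modulus of stability of the first-order game at $m_0$ by
\[
\sigma(r)=\sup\big\{\dist_{L^2}(\eta,\Sigma):\ \rho[\eta]\in\cN_{2k},\ |\Phi(\eta)-\xi|\le r\text{ a.s.}\big\},
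\]
with $\sup\emptyset=0$. We call the data \emph{analytic} if
\[
H(z,m)=\mathbf H\Big(z,\int\mathbf K(z,y)\,m(dy)\Big),\qquad g(x,m)=\mathbf g\Big(x,\int\mathbf K'(x,y)\,m(dy)\Big),
\]
where $\mathbf H,\mathbf g$ and the vector-valued kernels $\mathbf K,\mathbf K'$ are real analytic.

\begin{theorem}\label{unstable}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $k$.
\begin{enumerate}
\item $\sigma(r)\to0$ as $r\to0$. For small $\beta$ and each solution with $\rho^\beta\in\cN_k$, there is a first-order solution $(u,\rho)$ with initial law $m_0$ such that
\[
\cE(u^\beta,u)+d_\omega(\rho^\beta,\rho)\le C\big(\eps+\sigma(C\eps)\big).
\]
\item If the data are analytic and $m_0$ has compact support, there is $\theta\in(0,1]$ such that $\sigma(r)\le Cr^\theta$ for small $r$. The error in (1) is then at most $C(\beta\omega(\beta))^\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that $\rho[\eta_n]\in\cN_{2k}$ and $\Phi(\eta_n)-\xi\to0$ in $L^\infty$. Then $\eta_n=\psi_n(\Phi(\eta_n))$, where the maps $\psi_n=(x_0^{\rho[\eta_n]})^{-1}$ are $2k$-Lipschitz and bounded at the origin. Along a subsequence, $\psi_n\to\psi$ locally uniformly. Hence $\eta_n\to\psi(\xi)$ in $L^2$, and also in $L^\infty$ if $\xi$ is bounded. By Lemma \ref{gron}, the limit lies in
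\[
\Sigma_0=\{\eta:\Phi(\eta)=\xi,\ \rho[\eta]\in\cN_{2k}\}\subset\Sigma.
\]
This proves that $\sigma(r)\to0$. For $\eta$ as in Theorem \ref{backward}, choose $\eta'\in\Sigma$ with $\|\eta-\eta'\|\le\sigma(C\eps)+\eps$, and apply \eqref{lipeta}.

(2) By the same argument, $\Sigma_0$ is compact in $L^\infty$, and the variables in the definition of $\sigma(r)$ approach $\Sigma_0$ in $L^\infty$ as $r\to0$. It is therefore enough to prove, in an $L^\infty$ neighborhood of each $\eta_0\in\Sigma_0$, that
\begin{equation}\label{loj}
\dist_{L^\infty}(\eta,\Phi^{-1}(\xi))\le C\|\Phi(\eta)-\xi\|_{L^\infty}^\theta
\end{equation}
for some $C$ and $\theta$. Indeed, finitely many such neighborhoods cover $\Sigma_0$. Moreover, a point of $\Phi^{-1}(\xi)$ close to a variable $\eta$ with $\rho[\eta]\in\cN_{2k}$ lies in $\Sigma$, by Lemma \ref{gron}(4).

\emph{$\Phi$ is analytic on $L^\infty$.} The functions $\mathbf H,\mathbf g,\mathbf K,\mathbf K'$ extend holomorphically near every compact real set. So the vector field and the terminal map in \eqref{mkv} are real analytic on $L^\infty$. For bounded $\eta$, the solution $z_t^{\rho[\eta]}(\eta)$ stays bounded on $[0,T]$. The analytic implicit function theorem in Banach spaces \cite[Chapter 4]{BT}, applied to the integral form of \eqref{mkv}, shows that $\Phi$ is analytic.

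\emph{Its derivative is Fredholm.} Let $\|a\|_{L^\infty}\le1$ and $f_s=x_0^{\rho[\eta_0+sa]}$ for $|s|\le1$. Fix a closed ball $Q$ containing the ranges of all the variables $\eta_0+sa$. The maps $\nabla_zF$ and $\nabla_xG$ are Lipschitz in both arguments when the point and the support of the measure stay in a bounded set. The variational equation therefore gives $\|f_s-f_0\|_{C^1(Q)}\le C|s|$. Write
\[
\frac{\Phi(\eta_0+sa)-\Phi(\eta_0)}s=\frac{f_s(\eta_0+sa)-f_s(\eta_0)}s+\frac{f_s-f_0}s(\eta_0).
\]
The first term tends to $\nabla f_0(\eta_0)a$. By the Arzel\`a--Ascoli theorem, the second stays in a compact subset of $L^\infty$ that does not depend on $a$. Since $|(\nabla f_0)^{-1}|\le2k$, the derivative $A=\Phi'(\eta_0)$ is the sum of an invertible and a compact operator. Thus its kernel $N$ has finite dimension, and its range $R$ is closed with finite codimension.

\emph{Reduction to finite dimension.} Let $P_N,P_R$ be bounded projections onto $N$ and $R$. The map
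\[
\Psi(\eta)=\big(P_N(\eta-\eta_0),\,P_R(\Phi(\eta)-\xi)\big)\in N\times R
\]
has an invertible derivative at $\eta_0$, so it is a local analytic diffeomorphism. Then $f(n)=\Phi(\Psi^{-1}(n,0))-\xi$ is analytic near $0\in N$, vanishes at $0$, and takes values in the finite-dimensional space $\ker P_R$. \L ojasiewicz's inequality \cite{Lo} states that for such a map, $\dist(n,f^{-1}(0))\le C|f(n)|^\theta$ near $0$, for some $\theta\in(0,1]$.

Let $\Psi(\eta)=(n,e)$ and $r=\|\Phi(\eta)-\xi\|_{L^\infty}$. Then $\|e\|_{L^\infty}\le Cr$, and hence $|f(n)|\le Cr$. So $f$ has a zero $n'$ with $|n-n'|\le Cr^\theta$. The variable $\eta'=\Psi^{-1}(n',0)$ satisfies $\Phi(\eta')=\xi$ and $\|\eta-\eta'\|_{L^\infty}\le Cr^\theta$. This is \eqref{loj}.
\end{proof}

\section{Examples}\label{s7}

One explicit family shows that the estimates are sharp. Take $d=2$, $T=1$, $m_0=\delta_0$, $H=|p|^2/2$ and
\[
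g(x,m)=a(m)\,x_2,\qquad a(m)=f\Big(\int y_2\,dm\Big)-\int y_2\,dm-\int\varphi(y_1)\,dm.
\]
Here $f$ is a smooth, odd, increasing bijection of $\R$ such that $f(s)-s$ and its first two derivatives are bounded. The function $\varphi$ is bounded and $1$-Lipschitz, with $\varphi(0)=0$. Assumption \ref{A1} holds. So does (R1) if $\varphi'$ has modulus $C\omega$, and then Proposition \ref{criteria}(b) applies.

Let $e_2=(0,1)$. By Lemma \ref{moll}, any solution has $w^\beta\equiv se_2$ with $s=-a(\rho^\beta_1)$. Then $X^\beta_t=tse_2+\beta B_t$, and the definition of $s$ becomes $f(s)=\E\varphi(\beta N)$, with $N$ standard normal. So the solution is unique for every $\beta\ge0$, and
\[
u^\beta=-s_\beta x_2-\tfrac12s_\beta^2(1-t),\qquad s_\beta=f^{-1}\big(\E\varphi(\beta N)\big),\qquad u\equiv0.
\]
The errors in $u^\beta(1,e_2)$, in $\nabla u^\beta$ and in the mean of $\rho^\beta_1$ all equal $|s_\beta|$.

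\subsection{Stable games}\label{exstab}
Let $f(s)=s$. Then $\Phi(\eta)=\eta-\E\varphi(\eta_1)e_2$ has a Lipschitz inverse, so Assumption \ref{A3} holds. Given $\omega$, take
\[
\varphi(y)=\int_0^{|y|}\omega(r)(1-r)_+\,dr.
\]
Then $\varphi'$ has modulus $2\omega$. Integrating over $[\beta/4,\beta/2]$ gives $\varphi(\beta)\ge\eps/32$, so $s_\beta\ge\mathbb P(|N|\ge1)\,\eps/32$. The rate in Theorem \ref{main}(2) is thus optimal for every $\omega$. Also $W_2(\rho^\beta_1,\rho_1)\ge\beta$, so the improved $W_2$ bound needs a condition on $m_0$.

For $\varphi(y)=\min\{|y|,1\}$ we get $s_\beta\asymp\beta$, although the data are smooth in $(x,p)$. Hence Theorem \ref{main}(1) is optimal, and the condition $I(m_0)<\infty$ cannot be deleted from (R2).

\subsection{Degenerate games}\label{exdeg}
Let $\varphi=1-\cos$, so that $\omega(r)=r$ and $\E\varphi(\beta N)=1-e^{-\beta^2/2}$. If $|\Phi(\eta)|\le r$, then $|\eta_1|\le r$, $|\eta_2-\E\eta_2|\le2r$ and $|f(\E\eta_2)|\le2r$. Therefore $\sigma(r)\le3r+f^{-1}(2r)$.

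For $f(s)=s^n/(1+s^{n-1})$ with $n\ge3$ odd, the data are analytic, $\sigma(r)\le Cr^{1/n}$ for small $r$, and $s_\beta\asymp\beta^{2/n}$. So the bound in Theorem \ref{unstable}(1) is attained, and no exponent $\theta$ works for all analytic data. If $f(s)=e^{-1/s}$ for small $s>0$, the data are $C^\infty$ and $s_\beta\asymp1/|\log\beta|$. So analyticity cannot be replaced by smoothness.

These games have unique solutions with zero Hessian, and they satisfy Assumptions 2.1--2.4 and 2.6 of \cite{YDT}. Those assumptions alone therefore do not imply the rate $\mathcal O(\beta)$.

\subsection{Stability without a master equation}
Let $H=|p|^2/2+x\cdot\int y\,dm$, $g=0$ and $T=\pi$. The solution of \eqref{mkv} is $X_t=\eta-\E\eta+\cos(\pi-t)\E\eta$. Thus $\Phi$ is a linear isometry of $L^2$ onto itself, $\kappa\equiv1$, and Theorem \ref{main} applies. However, the mean of every solution vanishes at time $\pi/2$. The first-order game started at that time from a non-centered law has no solution. Assumption \ref{A3} therefore covers games whose master equation has no classical solution on $[0,T]$.

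\section{Conclusion}\label{s8}

In the absence of shocks, noise of intensity $\beta$ changes an MFG no more than a displacement of the initial positions of order $\beta\omega(\beta)$. This gives the optimal rate for stable games, which is $\mathcal O(\beta^2)$ for smooth data, and an algebraic rate for analytic games without stability. Two questions remain.
\begin{enumerate}
\item We exclude crossing of characteristics in the whole space. It would be useful to require this only near the region occupied by the players.
\item The exponent in Theorem \ref{unstable}(2) is not explicit, and the theorem does not identify which degenerate equilibria are limits of noisy ones. Computing the leading term of the displacement $\Phi(\eta)-\xi$ may help with both.
\end{enumerate}

\end{document}
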